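# Consensus Clustering with three partitions is NP-hard to approximate within 801/800

Claude

*Autonomous unpublished manuscript*

## Abstract

In Minimum Consensus Clustering we are given several partitions of a set, and we look for a partition that disagrees with them on as few pairs as possible. Bonizzoni, Della Vedova, Dondi and Jiang proved that the problem is APX-hard for three input partitions. To our knowledge, no explicit inapproximability factor has been stated for any number of inputs. In this paper we prove that it is NP-hard to approximate the problem within 801/800 on three partitions whose sets have at most 12 elements. The reduction is deterministic, and its analysis needs no computer verification. We also obtain the factor 1501/1500 for every fixed number $k\ge5$ of partitions. For three partitions, the factor 801/800 holds for every $\ell_q$ norm of the three distances, including their maximum.

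## 1. Introduction

Different experiments or algorithms often cluster the same data in different ways, and one would like a single clustering that represents them all. MINIMUM CONSENSUS CLUSTERING formalizes this task. The distance between two partitions is the number of pairs that one of them joins and the other separates. The goal is a partition of least total distance to the inputs.

The problem is a special case of weighted CORRELATION CLUSTERING. For unweighted CORRELATION CLUSTERING on complete graphs, explicit lower bounds are known. Every factor below 24/23 is hard under randomized reductions [9], and every factor below 2137/2136 is hard under deterministic ones [1]. These bounds do not carry over to consensus, where the weights must come from partitions.

MINIMUM CONSENSUS CLUSTERING is NP-hard [14]. Ailon, Charikar and Newman [2] gave a 4/3-approximation algorithm, and Azgor et al. [3] recently obtained a randomized $(1.21+\varepsilon)$-approximation. The closest work to ours is that of Bonizzoni, Della Vedova, Dondi and Jiang [8], who proved APX-hardness for three inputs by a reduction from independent set in cubic graphs. This is still the hardness result quoted in [3]. No constant is stated in [8]. That reduction has cost more than 260 per vertex, so combining it with the 95/94 bound for cubic graphs [11] gives a factor smaller than $1+1/40000$.

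In this paper we prove that three inputs are NP-hard to approximate within $1+1/800$, even when no input set has more than 12 elements. We extend the result, with the factor $1+1/1500$, to every fixed $k\ge5$. The case $k=4$ is not covered, and a wide gap to the upper bound remains. Our instances contain pairs that are co-clustered in all inputs, so we do not claim these constants for the restricted problem of [8], which forbids such pairs.

We reduce from Håstad's linear equations [12]. Copies of a variable are kept consistent by an amplifier, as in the work of Berman and Karpinski [6] and of Karpinski, Lampis and Schmied [13]. The difficulty is that the inputs are transitive. A large input set contributes quadratically to the cost of every solution and dilutes the gap. We therefore build an amplifier from $2\times2$ grids arranged in six layers, in which every input set has 12 elements.

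The existence of this amplifier is proved by the counting method of Bollobás [7], in the entropy form used for random lifts in [5]. The normal form in Section 2 is a weighted version of Lemma 3.5 of [8]. Our equation gadget is based on the familiar parity property of perfect matchings.

Section 2 turns the consensus cost into a sum of local terms. Section 3 gives the reduction, and Section 4 proves that the amplifiers exist. Section 5 treats more partitions and other objectives.

## 2. Preliminaries

For partitions $\pi,\pi'$ of a universe $U$, let $d(\pi,\pi')$ be the number of pairs co-clustered in exactly one of them.

**Minimum Consensus Clustering.** Given a list $\Pi=(\pi_1,\dots,\pi_k)$ of partitions of $U$, find a partition $\pi$ minimizing $c(\pi)=\sum_i d(\pi,\pi_i)$.

We write $\mathrm{opt}(\Pi)$ for the minimum and 3CC for the case $k=3$. Let $s(x,y)$ be the number of inputs that co-cluster $x$ and $y$. A pair costs $k-s(x,y)$ if $\pi$ joins it and $s(x,y)$ otherwise.

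**Lemma 2.1.** *If $s(x,y)=k$, then every optimal partition co-clusters $x$ and $y$.*

**Proof.** Suppose that $x\in X$ and $y\in Y$ for different sets $X,Y$ of $\pi$. Put $f(Z)=\sum_{z\in Z\setminus\{x,y\}}(k-2s(x,z))$, and note that $s(x,z)=s(y,z)$. Moving $x$ to $Y$ changes the cost by $f(Y)-f(X)-k$. Moving $y$ to $X$ changes it by $f(X)-f(Y)-k$. One of these numbers is negative. □

We describe instances of 3CC geometrically.

**Definition 2.1.** A *configuration* consists of points and lines. A point $p$ has weight $w(p)=1$ (*light*) or $w(p)=2$ (*heavy*). A line is a set of points of total weight 4 and has a *direction* in $\{1,2,3\}$. We require that:

1. every point lies on a line, two lines share at most one point, and lines of the same direction are disjoint;
2. a heavy point lies on at most one line that contains light points.

An *$i$-plane* is a connected component of the point set under the lines whose direction is not $i$. The associated instance of 3CC replaces each point $p$ by $w(p)$ elements and takes the $i$-planes as the sets of $\pi_i$.

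**Definition 2.2.** A configuration is *faithful* if, for $\{i,j,l\}=\{1,2,3\}$, an $i$-plane and a $j$-plane with two or more common points intersect exactly in a line of direction $l$.

In a faithful configuration, distinct points $p,q$ satisfy $s(p,q)=2$ if they are collinear and $s(p,q)\le1$ otherwise. Indeed, $s(p,q)=3$ would put them on three common lines. Thus the lines are the 2-components in the sense of [8].

Moreover, a point outside a line $L$ is collinear with at most one point of $L$. Otherwise, if $L$ has direction $i$, two points of $L$ would also share an $i$-plane.

**Definition 2.3.** In a *selection*, every point selects one line through it. If the points selecting $L$ have total weight $j$, the *waste* of $L$ is $j(4-j)/2$. The waste $W$ of the selection is the sum over all lines.

The waste of a line is $0,\frac32,2,\frac32,0$ for $j=0,1,2,3,4$.

**Lemma 2.2.** *The instance $\Pi$ of a faithful configuration satisfies $\mathrm{opt}(\Pi)=B+\min W$, where*

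$$B=\frac12\sum_{\text{planes }S}w(S)^2-3\,\#\{\text{light points}\}-8\,\#\{\text{heavy points}\}.$$

*The optimum is attained by a partition in which every set is contained in a line.*

**Proof.** By Lemma 2.1 we may consider partitions of the points. For these, $c(\pi)=c_0-\sum_{X\in\pi}G(X)$, where

$$c_0=\frac12\sum_S w(S)^2-\frac32\sum_p w(p)^2,\qquad G(X)=\sum_{\{p,q\}\subseteq X}w(p)w(q)\,(2s(p,q)-3).$$

The factor $2s(p,q)-3$ equals 1 for collinear points and is at most $-1$ for other pairs.

Let $X\in\pi$ be contained in no line. If $X$ has no collinear pair, splitting it into single points lowers the cost. Otherwise let $D=X\cap L$ have maximum weight among the intersections of $X$ with lines that have at least two points.

We claim that each $q\in X\setminus D$ is collinear with at most half of the weight of $D$. It is collinear with at most one point $p\in D$, so the claim can fail only if $w(p)=2$ and $w(D)=3$. In that case $L$ contains a light point. By Definition 2.1(2), $\{p,q\}$ is then a line of two heavy points, which contradicts the choice of $D$.

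Hence splitting $X$ into $D$ and $X\setminus D$ does not increase the cost. Repeating this, we put every set inside a line. Merging subsets of the same line does not increase the cost either. So some optimal partition consists of the nonempty sets $X_L$ of points that select $L$, for some selection.

For any selection, put $j_L=w(X_L)$. Since $\sum_L j_L=\sum_p w(p)$,

$$\sum_L G(X_L)=\frac12\sum_L j_L^2-\frac12\sum_p w(p)^2=2\sum_p w(p)-W-\frac12\sum_p w(p)^2 .$$

Its partition therefore costs $\frac12\sum_S w(S)^2-\sum_p\bigl(w(p)^2+2w(p)\bigr)+W=B+W$. □

## 3. Inapproximability of Consensus Clustering

We use Håstad's theorem [12] in its bounded-occurrence form (see [6,10,13]).

**Theorem 3.1.** *For every $\varepsilon\in(0,1/4)$ there is a constant $D$ with the following property. Consider systems of $N$ equations $x+y+z=\beta$ over $\mathrm{GF}(2)$, each on three distinct variables, in which every variable occurs at most $D$ times. It is NP-hard to distinguish between the following cases:*

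- *(yes) some assignment violates at most $\varepsilon N$ equations;*
- *(no) every assignment violates at least $(\frac12-\varepsilon)N$ equations.*

We first describe the gadgets for variables and for equations, and then assemble them.

### 3.1. The variable gadget

A *square* is a $2\times2$ array of light points. Its two rows are its *left sides*, and its two columns are its *right sides*.

**Definition 3.1.** A *ring* of order $n$ has six layers, numbered $1,\dots,6$, of $n$ squares each.

- For $1\le i\le5$, *boundary $i$* is a perfect matching between the $2n$ right sides of layer $i$ and the $2n$ left sides of layer $i+1$.
- One right side of each square of layer 6 and one left side of each square of layer 1 are *terminals*. *Boundary 6* matches the other $n$ right sides of layer 6 with the other $n$ left sides of layer 1.
- Two matched sides on boundary $i$ form a line, called a *link*, whose direction is $i$ modulo 3.
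- Each terminal forms a *terminal line* of direction 3 with a heavy point of its own, called its *end*. We regard terminal lines as lying on boundary 6.

The *graph* of the ring has the squares as vertices and the links as edges. It is bipartite.

Each light point lies on one line of an even boundary and one line of an odd boundary. Given a selection, its *value* is 1 if it selects the former and 0 otherwise. An end has value 1 if it selects its terminal line and 0 otherwise.

A side is *mixed* if its two points have different values. We treat an end as an unmixed side. A line of the ring then wastes:

- 0 if its two sides are unmixed and have the same value;
- 2 if they are unmixed and have different values;
- $3/2$ if exactly one of them is mixed;
- 2 if both are mixed.

**Definition 3.2.** A *labelling* of a ring gives a label 0 or 1 to each side of each square. Every square must be either *uniform*, with four equal labels, or *split*, with different labels on its two left sides and different labels on its two right sides. The *cost* of the labelling is three times the number of split squares plus twice the number of links whose sides have different labels.

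**Lemma 3.2.** *For every selection there is a labelling such that the waste on the lines of the ring is at least the cost of the labelling plus twice the number of terminals whose label differs from the value of their end.*

**Proof.** Fix the values of the ends. Choose the values of the light points to minimize the waste and, subject to this, the number of squares with non-constant values.

A non-constant square has two or four mixed sides. Four is impossible, because giving the square a random constant value would lower the expected waste of each of its lines by $1/2$. So there are two kinds of non-constant square. In a *corner* square, three points have the same value. In a *straight* square, two parallel sides are mixed and the other two are unmixed with different values.

We first show that no line has two mixed sides. Suppose that such a line meets a corner square. Making the square constant by changing one point saves $1/2$ on this line and loses at most $1/2$ on one other line. This contradicts our choice.

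Suppose next that it meets a straight square whose other mixed side faces an unmixed side of value $v$. Making the square constant with value $v$ saves $1/2+3/2$ and loses at most 2, again a contradiction.

Thus the lines with two mixed sides form cycles through straight squares. Give the value 0 to all points of the squares of one such cycle. Each line of the cycle saves 2, and each square changes one unmixed side, which loses at most 2. This is a contradiction once more.

Now label each unmixed side with its value, and each mixed side with the value of the side that it faces. Constant squares are uniform. If a non-constant square is not split, then at least three of its labels equal some $v$. Making it constant with value $v$ changes the waste by at most $-\frac32+\frac12$ if the remaining side is mixed, and by at most $-3+2$ if it is unmixed. So every non-constant square is split.

The two mixed sides of a split square account for waste 3, and their lines carry equal labels. Every other line wastes 2 if its labels differ and 0 otherwise, where an end is labelled by its value. The lemma follows. □

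For $i\in\{1,6\}$, let $\mu_i$ be the number of terminals of layer $i$ that carry the less frequent label among the terminals of that layer.

**Definition 3.3.** A ring of order $n$ is an *$\varepsilon$-amplifier* if its graph has no cycle of length 2 or 4, and every labelling has cost at least $1.84(\mu_1+\mu_6)-\varepsilon n$.

The next lemma is proved in Section 4.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $n_0$ such that $\varepsilon$-amplifiers of every order $n\ge n_0$ exist.*

Given a selection, fix a majority value among the ends of layer 1 and a majority value among the ends of layer 6. An end is *dissenting* if it does not have the majority value of its layer.

**Corollary 3.4.** *If an $\varepsilon$-amplifier of order $n$ has $r$ dissenting ends, then its lines waste at least $1.84\,r-\varepsilon n$.*

**Proof.** Take the labelling of Lemma 3.2, and let $e$ terminals differ from their ends. Then $r\le\mu_1+\mu_6+e$, and the waste is at least $1.84(\mu_1+\mu_6)-\varepsilon n+2e$. □

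### 3.2. The equation gadget

There is a gadget $E_\beta$ for each right-hand side $\beta\in\{0,1\}$. All its points are heavy, and each of its *inner lines* consists of two points. Both gadgets contain three ends $t_1,t_2,t_3$ and a cycle $v_0,\dots,v_6$. Their common inner lines are these:

| line | $v_0v_1$ | $v_1v_2$ | $v_2v_3$ | $v_3v_4$ | $v_4v_5$ | $v_5v_6$ | $v_6v_0$ | $v_4t_2$ | $v_5t_3$ |
|---|---|---|---|---|---|---|---|---|---|
| direction | 1 | 3 | 2 | 1 | 3 | 2 | 3 | 2 | 1 |

In addition, $E_0$ has the line $v_1t_1$ of direction 2. The gadget $E_1$ instead has an extra point $u$, a line $v_1u$ of direction 2, and a line $ut_1$ of direction 1. The *mirror image* of a gadget exchanges directions 1 and 2.

Ends are attached to terminals by the following *layer rule*. An end whose inner line has direction 2 is attached in layer 1, and an end whose inner line has direction 1 is attached in layer 6. For each $\beta$, one of $E_\beta$ and its mirror image has two ends in layer 1 and one in layer 6. The other has one end in layer 1 and two in layer 6.

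**Lemma 3.5.** *Fix the values of the ends of $E_\beta$. If their sum is $\beta$ modulo 2, the other points can select lines so that the inner lines waste 0. Otherwise the inner lines waste at least 2.*

**Proof.** Each inner line wastes 0 or 2. All of them waste 0 exactly when the selected inner lines form a perfect matching of the points other than the ends of value 1. The gadget has $10+\beta$ points, so the parity condition is necessary.

Conversely, assume the parity condition. Match every end of value 0 with its neighbour, and in $E_1$ match $u$ with $v_1$ if $t_1$ has value 1. This uses an odd number of the points $v_1,v_4,v_5$. What remains of the cycle is either a path on six points or the two lines $v_2v_3$ and $v_6v_0$. Both have perfect matchings. □

**Lemma 3.6.** *Take rings whose graphs have no cycle of length 2 or 4. Attach their terminals bijectively to the ends of equation gadgets, following the layer rule. The resulting configuration is faithful, and every plane has weight at most 12. Each square contributes 60 to $B$, each copy of $E_0$ contributes 192, and each copy of $E_1$ contributes 198. The same numbers apply to mirror images.*

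**Proof.** Consider the four lines that meet a square $Q$. They use two directions. Every point outside $Q$ on these lines has its other line in the third direction. For linked squares this holds because the boundaries cycle through the directions, and for ends it is the layer rule. So the union of the four lines is a plane of weight 12, which we call the plane of $Q$.

The remaining planes are listed below, where $T_j$ is the terminal attached to $t_j$. For mirror images the first two rows are exchanged.

| | $E_0$ | $E_1$ |
|---|---|---|
| 1-planes | $v_1v_2v_3t_1T_1$; $\ v_4v_5v_6v_0t_2T_2$ | $v_1v_2v_3u$; $\ v_4v_5v_6v_0t_2T_2$ |
| 2-planes | $v_3v_4v_5t_3T_3$; $\ v_6v_0v_1v_2$ | $v_3v_4v_5t_3T_3$; $\ v_6v_0v_1v_2$; $\ ut_1T_1$ |
| 3-planes | $v_0v_1t_1$; $\ v_2v_3v_4t_2$; $\ v_5v_6t_3$ | $v_0v_1ut_1$; $\ v_2v_3v_4t_2$; $\ v_5v_6t_3$ |

Every symbol in the table has weight 2. Hence a square contributes $72-4\cdot3=60$ to $B$. The gadget $E_0$ contributes $272-10\cdot8=192$, and $E_1$ contributes $286-11\cdot8=198$.

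It remains to check faithfulness. The planes of adjacent squares intersect exactly in their link. Two non-adjacent squares have at most one common neighbour. Their planes contain different sides of that neighbour, so they share at most one point.

By inspection of the table, two planes of one gadget that share two or more points intersect in an inner line. Planes of different gadgets are disjoint.

Finally, a plane in the table meets at most one terminal line, and it can meet the plane of a square $Q$ only within that line. If the terminal belongs to $Q$, the intersection is the whole line or just its end. Otherwise the intersection has at most one point. In every case in which the intersection is a line, its direction is the one common to the two planes. □

### 3.3. Reducing linear equations to 3CC

Take a system as in Theorem 3.1. Complementing all variables complements all right-hand sides, so we may assume that at most half of the equations have $\beta=1$. Fix a constant $K$ with $3K\ge n_0$, where $n_0$ is given by Lemma 3.3.

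For a variable with $r$ occurrences, take an $\varepsilon$-amplifier of order $3Kr$. These orders are bounded by a constant, so the amplifiers can be found by exhaustive search.

For each equation, consider the six non-constant maps from its three variables to $\{1,6\}$. For each map, take $K$ copies of $E_\beta$ or of its mirror image, whichever has the required numbers of ends in the two layers. Attach the ends of each copy to the rings of the three variables, in the layers prescribed by the map. Each occurrence of a variable uses $3K$ terminals of each of the two layers, so every terminal is used exactly once.

Let $\Pi$ be the resulting instance and $M=6KN$ the number of equation gadgets. The orders of the rings add up to $3M/2$, so there are $9M$ squares. By Lemma 3.6,

$$B\le 60\cdot9M+195M=735M. \tag{1}$$

**Lemma 3.7.** *In the yes case, $\mathrm{opt}(\Pi)\le B+2\varepsilon M$. In the no case, $\mathrm{opt}(\Pi)\ge B+(0.92-5\varepsilon)M$.*

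**Proof.** By Lemma 2.2 it suffices to bound the minimum waste.

In the yes case, give all points and ends of each ring the value of its variable. In each gadget of a violated equation, change the value of one end. Its terminal line then wastes 2, and by Lemma 3.5 all other lines can be made to waste 0. The total is at most $2\varepsilon M$.

In the no case, define

$$P(z)=\frac1N\sum_{\text{equations } i+j+l=\beta}(-1)^\beta z_iz_jz_l ,$$

where $i,j,l$ denote the variables of the equation. On vectors with entries $\pm1$ we have $P\le2\varepsilon$. Since $P$ is odd and multilinear, $|P|\le2\varepsilon$ on all vectors with entries in $[-1,1]$.

Fix a selection. Let $x_i$ and $y_i$ encode the majority values of layers 1 and 6 of the ring of variable $i$, where the value $v$ is encoded as $(-1)^v$. Call a gadget *bad* if the majority values of the layers of its three ends violate its equation. The six non-constant maps correspond to the six mixed terms of $(x_i+y_i)(x_j+y_j)(x_l+y_l)$. Hence the fraction $\varphi$ of bad gadgets satisfies

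$$1-2\varphi=\frac16\left(8P\Bigl(\frac{x+y}2\Bigr)-P(x)-P(y)\right)\le\frac{10}3\varepsilon .$$

By Lemma 3.5, each bad gadget has a dissenting end or wastes at least 2 on its inner lines. Corollary 3.4 now gives

$$W\ge1.84\left(\frac12-\frac53\varepsilon\right)M-\frac32\varepsilon M\ge(0.92-5\varepsilon)M.\qquad\square$$

**Theorem 3.8.** *It is NP-hard to approximate MINIMUM CONSENSUS CLUSTERING within a factor of $801/800$, even on instances with three partitions whose sets have at most 12 elements.*

**Proof.** Take $\varepsilon=10^{-4}$. By (1),

$$\frac{801}{800}(B+2\varepsilon M)\le B+0.919M<B+0.9195M=B+(0.92-5\varepsilon)M .$$

By Lemma 3.7, an approximation within $801/800$ therefore distinguishes the two cases of Theorem 3.1. The bound on the sets is given by Lemma 3.6. □

## 4. The existence of amplifiers

We prove Lemma 3.3 by choosing the matchings at random. We first establish the inequality that controls the expected number of cheap labellings.

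Let $h(x)=-x\ln x-(1-x)\ln(1-x)$, and put $H(x)=h(\min\{x,\frac12\})$ for $x\ge0$. The function $H$ is concave and nondecreasing, and $H\ge h$ on $[0,1]$.

**Lemma 4.1.** *Let $a_1,a_6\in[0,\frac12]$ and let $m_i,p_i,\delta_i\ge0$ for $1\le i\le6$. Assume that*

$$|a_1-m_1|\le\frac{p_1}2,\qquad|a_6-m_6|\le\frac{p_6}2,\qquad|m_i-m_{i+1}|\le\delta_i\quad(1\le i\le5). \tag{2}$$

*Put*

$$A=a_1+a_6,\qquad C=3\sum_{i=1}^6p_i+4\sum_{i=1}^5\delta_i+2\delta_6,$$

$$S=\tfrac32H(m_1)+H(m_2)+H(m_5)+\tfrac32H(m_6),$$

$$F=\sum_{i=1}^6\bigl(H(p_i)+p_i\ln2\bigr)+2\sum_{i=1}^5H(\delta_i)+H(\delta_6).$$

*If $C\le1.84A$, then $S-F\ge A/100$.*

**Proof.** We may assume $A>0$. Applying (2) from both $a_1$ and $a_6$ gives

$$2m_i\ge A-\frac{p_1+p_6}2-\sum_{j=1}^5\delta_j\ge A-\frac C4 .$$

Therefore

$$m_i\ge0.27A\qquad(1\le i\le6). \tag{3}$$

*Step 1: scaling.* Multiply all variables by $\lambda$, where $1\le\lambda\le\lambda^*=1/(2\max\{a_1,a_6\})$. The hypotheses are preserved, and $\lambda A\le1$. Let $\Delta(\lambda)$ be the resulting value of $S-F$. We have

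$$\lambda^2\frac{d}{d\lambda}\frac{H(\lambda x)}\lambda=\ln\bigl(1-\min\{\lambda x,\tfrac12\}\bigr).$$

The right-hand side is at least $-2\lambda x\ln2$. For $x=m_i$ it is at most $-0.27\lambda A$, by (3). The coefficients in $S$ add up to 5, and $\sum p_i+2\sum_{i\le5}\delta_i+\delta_6\le C/2$. Hence

$$\lambda^2\frac d{d\lambda}\frac{\Delta(\lambda)}\lambda\le-1.35\lambda A+\lambda C\ln2<0 ,$$

because $1.84\ln2<1.28$. It follows that $\Delta(1)\ge\Delta(\lambda^*)/\lambda^*$. Since $1/\lambda^*\ge A$, it suffices to prove $S-F\ge0.01$ when $\max\{a_1,a_6\}=\frac12$. By symmetry we may take $a_1=\frac12$ and $a_6=\frac12-t$, with $0\le t\le\frac12$. Then $A=1-t$.

*Step 2: a lower bound on $S$.* By (3) and concavity,

$$H(m_i+t)-H(m_i)\le\psi(t):=H(0.27+0.73t)-H(0.27-0.27t).$$

Since $H'$ is convex, so is $\psi'$. Moreover $\psi'(0)=\ln(73/27)<1$ and $\psi'(\frac12)=0.27\ln(173/27)<1$. Thus $\psi(t)\le t$. Replacing $m_5,m_6$ by $m_5+t,m_6+t$ therefore increases $S$ by at most $2.5t$.

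By (2), the numbers $m_1,\ m_2,\ m_5+t,\ m_6+t$ are at least $(1-y)/2$ for

$$y=p_1,\quad p_1+2\delta_1,\quad p_6+2\delta_5,\quad p_6,$$

respectively. For $0\le y\le1$ we have

$$\ln2-h\Bigl(\frac{1-y}2\Bigr)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le y^2\ln2 .$$

So $H(x)\ge(1-y^2)\ln2$ whenever $x,y\ge0$ and $x\ge(1-y)/2$; for $y>1$ this is trivial. Using $(p+2\delta)^2\le3.5p^2+5.6\delta^2$ and $5.6\ln2<4$, we obtain

$$S\ge5\ln2-2.5t-(p_1^2+p_6^2)\ln32-4(\delta_1^2+\delta_5^2). \tag{4}$$

*Step 3: an upper bound on $F$.* We have

$$F-C\ln4=\sum_{i=1}^6\bigl(H(p_i)-p_i\ln32\bigr)+2\sum_{i=1}^5\bigl(H(\delta_i)-\delta_i\ln16\bigr)+\bigl(H(\delta_6)-\delta_6\ln16\bigr).$$

Apply the inequality $H(x)-x\ln r\le\ln(1+1/r)$, valid for $r\ge1$, to all terms except those in $p_1,p_6,\delta_1,\delta_5$. Also, $C\ln4\le3.68(1-t)\ln2$ and $3.68\ln2>2.5$. Together with (4), this gives

$$S-F\ge1.32\ln2-7\ln\tfrac{17}{16}-4\ln\tfrac{33}{32}-f(p_1)-f(p_6)-2g(\delta_1)-2g(\delta_5), \tag{5}$$

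where

$$f(p)=H(p)-p(1-p)\ln32,\qquad g(\delta)=H(\delta)-\delta\ln16+2\delta^2 .$$

The first three terms on the right of (5) add up to more than $0.367$. From $C\le1.84$ we get $p_i<0.62$ and $\delta_1,\delta_5\le0.46$.

The function $g$ is concave on $[0,\frac12]$, since $g''(\delta)=4-1/(\delta(1-\delta))$ there. We have $g(0.08)<0.0698$ and $-0.011<g'(0.08)<0$. The tangent at $0.08$ shows that $g<0.071$ on $[0,\frac12]$.

The function $f$ is concave up to the point $p^*\approx0.175$ at which $p^*(1-p^*)=1/(2\ln32)$, and it is convex from there on. We have $f(0.04)<0.0349$ and $-0.011<f'(0.04)<0$. The tangent at $0.04$ shows that $f<0.036$ on $[0,p^*]$. Since $f(0.62)=-0.178\ln2<0$, convexity extends this bound to $[p^*,0.62]$.

Substituting in (5) gives $S-F>0.367-0.072-0.284>0.01$. □

**Proof of Lemma 3.3.** Choose the six matchings independently and uniformly at random. The *profile* of a labelling consists of the following numbers:

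- $p_i$, the fraction of split squares in layer $i$;
- $m_i$, the fraction of left sides of layer $i$ labelled 1, which equals the corresponding fraction of right sides;
- $\delta_i$, the fraction of links of boundary $i$ whose labels differ;
- $a_1,a_6$, the fractions of terminals labelled 1 in layers 1 and 6.

There are polynomially many profiles. Every profile satisfies (2), and the cost of the labelling is $Cn$. For $i\in\{1,6\}$, the fraction of ones among the non-terminal sides of layer $i$ on boundary 6 is $r_i=2m_i-a_i$.

Fix a profile. We bound the expected number of labellings with this profile, omitting factors polynomial in $n$ and using $\binom n{xn}=e^{nh(x)+O(\log n)}$.

A labelling of layer $i$ is determined by the set of split squares, the label of one designated side of each square, and one more bit for each split square. Let $x$ and $x'$ be the fractions of ones on the first and on the second left sides. Then $x+x'=2m_i$, so $\min\{h(x),h(x')\}\le h(m_i)$. For each value of $x$ we designate the sides that attain this minimum. So layer $i$ has at most

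$$\exp\bigl(n\,(h(p_i)+p_i\ln2+h(m_i))\bigr)$$

labellings. For $i\in\{1,6\}$, designating the non-terminal sides on boundary 6 gives the same bound with $h(r_i)$ in place of $h(m_i)$. For these two layers we use the geometric mean of the two bounds.

Now fix the labels, and consider a boundary with $n'$ links. Suppose that a fraction $x$ of the sides in one of its two layers is labelled 1. The random matching turns these labels into a uniformly random vector with $xn'$ ones. This vector must be at Hamming distance $\delta_in'$ from the fixed vector of labels in the other layer. The probability of this event is at most

$$\binom{n'}{\delta_in'}\Big/\binom{n'}{xn'} .$$

Either layer may be used. On boundaries $1,2,4,5$ we take $x=m_1,m_2,m_5,m_6$, respectively. On boundary 3 we take the geometric mean of the bounds for $m_3$ and $m_4$, and on boundary 6 that of the bounds for $r_1$ and $r_6$.

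When all these bounds are multiplied, the terms in $m_3,m_4,r_1,r_6$ cancel. The expected number of labellings with the profile is at most $e^{n\Phi+O(\log n)}$, where

$$\Phi=\sum_{i=1}^6\bigl(h(p_i)+p_i\ln2\bigr)+2\sum_{i=1}^5h(\delta_i)+h(\delta_6)-\tfrac32h(m_1)-h(m_2)-h(m_5)-\tfrac32h(m_6).$$

Replace each $a_i$ and each $m_i$ by its image under $x\mapsto\min\{x,1-x\}$. This map is 1-Lipschitz and preserves $h$. So (2) still holds, $\Phi\le F-S$, and now $An=\mu_1+\mu_6$.

If a labelling costs less than $1.84(\mu_1+\mu_6)-\varepsilon n/2$, then $C<1.84A$ and $A>\varepsilon/4$. Lemma 4.1 gives $\Phi\le-\varepsilon/400$. By a union bound over the profiles, with probability tending to 1 no such labelling exists.

It remains to remove the *short* cycles, those of length 2 or 4. There are $O(n^\ell)$ possible cycles of length $\ell\in\{2,4\}$, and each is present with probability $O(n^{-\ell})$. So with probability tending to 1 there are at most $\sqrt n$ short cycles.

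Let $e$ be a link on a short cycle. For large $n$, its boundary has a link $e'$ that lies on no short cycle and is at distance at least 4 from $e$. Exchange the endpoints that $e$ and $e'$ have in one of the two layers. A short cycle through exactly one new link would contradict the distance condition. A short cycle through both would require a link parallel to $e'$. Thus the exchange reduces the number of short cycles, and it changes the cost of any labelling by at most 4. After at most $\sqrt n$ exchanges we have an $\varepsilon$-amplifier, provided $4\sqrt n\le\varepsilon n/2$. □

## 5. More partitions and other objectives

The same instances give bounds for larger numbers of inputs.

**Theorem 5.1.** *Fix $k=3\alpha+2\gamma$, with integers $\alpha\ge1$ and $\gamma\ge0$. It is NP-hard to approximate MINIMUM CONSENSUS CLUSTERING on lists of $k$ partitions within any constant factor smaller than*

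$$1+\frac{0.92\,\alpha}{735\,\alpha+314\,\gamma}.$$

*In particular, the factor $1501/1500$ is NP-hard for every fixed $k\ge5$. The factor $801/800$ is NP-hard when $k$ is a multiple of 3, and for every sufficiently large $k$.*

**Proof.** Start from the instance $\Pi$ of Section 3.3, and define two more partitions of its points.

- The sets of $\rho_0$ are the lines on even boundaries, including the terminal lines, and the remaining points taken singly.
- The sets of $\rho_1$ are the links on odd boundaries and the point sets of the equation gadgets.

Two distinct points are co-clustered in at most one of $\rho_0,\rho_1$, and in exactly one if they are collinear.

Let $R$ be the number of pairs of elements that belong to distinct points and are co-clustered in $\rho_0$ or $\rho_1$. There are $16.5M$ links with 6 such pairs each, and $3M$ terminal lines with 5 each. A copy of $E_0$ has 180 such pairs, and a copy of $E_1$ has 220. Since at most half of the gadgets are of the second kind,

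$$R\le99M+15M+200M=314M.$$

Every partition $\pi$ of the points satisfies $d(\pi,\rho_0)+d(\pi,\rho_1)\ge R$, with equality if $\pi$ joins only collinear points.

Let $\Pi'$ consist of $\alpha$ copies of each partition of $\Pi$ and $\gamma$ copies of each of $\rho_0,\rho_1$. By Lemmas 2.1 and 2.2,

$$\mathrm{opt}(\Pi')=\alpha\,\mathrm{opt}(\Pi)+\gamma R .$$

The first claim follows from (1) and Lemma 3.7, with $\varepsilon$ small enough.

Every $k\ge5$ can be written with $\alpha\ge1$ and $\gamma\le2$, and $0.92/1363>1/1500$. If $\gamma=0$, or if $\gamma\le2$ and $\alpha\ge700$, the displayed factor exceeds $801/800$. □

Finally, the sum of the distances can be replaced by another norm. The maximum gives the center version of the problem. We use the method of cyclically shifted copies, which was applied to rankings in [4].

**Corollary 5.2.** *Fix $q\in[1,\infty]$. Given three partitions whose sets have at most 12 elements, it is NP-hard to approximate within $801/800$ the minimum over $\pi$ of*

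$$\bigl\|\bigl(d(\pi,\pi_1),d(\pi,\pi_2),d(\pi,\pi_3)\bigr)\bigr\|_q .$$

**Proof.** Take three disjoint copies of the universe of an instance $\Pi$ of Theorem 3.8. On the $j$th copy, let the $i$th new input be $\pi_{i+j}$, with indices modulo 3.

Using the same optimal partition of $\Pi$ on all copies makes each of the three distances equal to $\mathrm{opt}(\Pi)$. Conversely, restricting any partition to the three copies shows that its distances add up to at least $3\,\mathrm{opt}(\Pi)$. The minimum norm is therefore exactly $3^{1/q}\,\mathrm{opt}(\Pi)$, and the gap of Theorem 3.8 is preserved. □
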